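\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{An Elementary Analysis of Group Testing for Gradient Boosted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient boosted trees spend much of their training time searching for split
features. The GT-GBM method of Han, Rao, Sorokina and Subbian shortens this
search by testing sums of features. Their main theorem states that, in a
monotone additive model with $s$ relevant features out of $d$, about
$(d/s)^2\log\log(d/s)$ samples suffice to find the best split feature. Its
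proof uses a local limit theorem and a uniform approximation of the split
criterion. We give a short proof that needs only the inequalities of Chebyshev
and Hoeffding. The main observation is that the covariance between the label and
a thresholded sum, viewed as a function of the threshold, is a multiple of a
probability density. The proof requires neither continuous features nor a
diverging total variance, and it lowers the sample size to order
$(d/s)\log(d/s)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Boosted decision trees are grown one split at a time, and the usual way to choose
a split is to examine all $d$ features. When only $s\ll d$ of them matter, most
of this work is wasted. \citet{han} proposed GT-GBM, which draws random groups
of features and runs a binary search in each, scoring a set of features by the
best split on their sum. Their main result (Theorem 4.2 there) says that GT-GBM
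finds the best split feature with probability at least $1-\delta$ when
$d\ge d_0$ and the number of samples at the node satisfies
\begin{equation}
\label{eq:old}
n\ge C_0\Big(\frac ds\Big)^2\Lambda,
\qquad
\Lambda=\log\Big(\log\Big(\frac ds\Big)\frac{\log(1/\delta)}{\delta}\Big).
\end{equation}

The original proof has two technical parts. The first (their Lemma B.1) shows
that a relevant feature remains visible inside a long sum. It applies a local
limit theorem for non-identically distributed summands, followed by the central
limit theorem. The second (their Lemma B.2) approximates the empirical split
criterion by the population criterion, uniformly over all thresholds.

In this paper, we remove both parts. In place of the limit theorems, we use the
fact that a probability density with small variance must be large somewhere. In
place of the uniform approximation, we compare each score with one fixed cutoff.
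The shorter argument also gives a sample size that is linear in $d/s$ up to a
logarithm. Han et al.\ observed nearly linear behavior in a simulation and left
the improvement of \eqref{eq:old} open.

\paragraph{Prior Work :}
The only earlier proof of this guarantee that we know of is that of \citet{han}.
We keep their overall plan, which is to isolate each relevant feature in some
group and then follow the binary search in that group.

Screening \emph{individual} features by decision stumps has been studied by
\citet{kazemitabar}, \citet{kt} and \citet{banihashem}. The last of these
separates relevant from irrelevant features by a common cutoff, using one split
for the former and a union bound over splits for the latter.
Lemma~\ref{lem:empirical} follows that scheme; see also \citet{li} for
irrelevant features. \citet{klusowski} bounds the gain of a stump below in terms
of a covariance by averaging over thresholds, using a data-dependent prior and a
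quadratic program. We borrow the idea of averaging, but need only a uniform
average over an interval. The density in Lemma~\ref{lem:population} is a variant
of the zero bias density of \citet{gr97,gr05}, and the device of replacing one
summand of an independent sum is also theirs. Our contribution is to combine
these ideas into a direct proof for sums of features. No result from these
papers is assumed.

\medskip
Section~\ref{sec:setup} describes the model and the algorithm,
Section~\ref{sec:guarantees} states the guarantees, and
Section~\ref{sec:conclusions} concludes. Complete proofs are in
Appendix~\ref{app:analysis}.

\section{Problem Setup and GT-GBM}
\label{sec:setup}

Let $X_1,\dots,X_d$ be independent features with values in $[0,1]$, not
necessarily identically distributed. For an unknown set
$S^*\subset[d]=\{1,\dots,d\}$ of size $s\ge1$, the label is
\[
Y=\mu+\sum_{i\in S^*}f_i(X_i)+\epsilon .
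\]
The noise $\epsilon$ is bounded, has mean zero and is independent of the
features. Each $f_i:[0,1]\to\mathbb R$ is monotone with $\E f_i(X_i)=0$. As in
\citet[Appendix B.3]{han}, the components are nondegenerate: $f_i(X_i)$ is not
almost surely zero. We call the features in $S^*$ \emph{relevant}. Fix $B$ with
$|Y-\mu|\le B$, and put
\[
\gamma=\min_{i\in S^*}\big|\Cov(X_i,f_i(X_i))\big|.
\]
Then $\gamma>0$. Indeed, if $X_i'$ is an independent copy of $X_i$, the
covariance is half the mean of $(X_i-X_i')(f_i(X_i)-f_i(X_i'))$, which never
changes sign and is not almost surely zero.

A node holds $n$ i.i.d.\ samples $(X_{\ell1},\dots,X_{\ell d},Y_\ell)$,
$\ell\in[n]$. The \emph{pseudo-feature} of $G\subset[d]$ is
$Z_G=\sum_{j\in G}X_j$, with sample values $Z_{\ell G}$. A threshold $t$ creates
the two children $A_t=\{\ell:Z_{\ell G}\ge t\}$ and $A_t^c=[n]\setminus A_t$.
Writing $\bar Y_A$ for the mean label in $A$, the loss of $G$ is
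\[
L_n(G)=\min_t\frac1n\Big(\sum_{\ell\in A_t}(Y_\ell-\bar Y_{A_t})^2
+\sum_{\ell\in A_t^c}(Y_\ell-\bar Y_{A_t^c})^2\Big),
\]
where an empty child contributes zero. Exhaustive search returns a minimizer of
$L_n(\{j\})$ over $j\in[d]$.

\paragraph{Group Testing and Binary Search :}
Given $s$ and $\delta\in(0,1)$, GT-GBM proceeds as follows.
\begin{enumerate}
\item If $s=1$, take the single group $[d]$. Otherwise draw
$p\ge es\log(s/\delta)$ i.i.d.\ random groups, independently of the data.
\item Halve each group by a rule that does not depend on the data, and keep the
half with the smaller $L_n$. Repeat until at most one feature is left. The
surviving features form the candidate set $C$.
\item Return a minimizer of $L_n(\{j\})$ over $j\in C$.
\end{enumerate}
The pseudocode of \citet{han} uses uniformly random groups of size $d/s$, which
we allow to be rounded either way. Their analysis instead includes each feature
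independently with probability $1/s$. We cover both designs. Throughout, $k$ is
an upper bound on the group size. One may take $k=\lceil d/s\rceil$ in the first
design and $k=d$ in either.

\section{Theoretical Guarantees for GT-GBM}
\label{sec:guarantees}

Say that $G$ \emph{isolates} $i$ if $G\cap S^*=\{i\}$. We begin with Theorem 4.1
of \citet{han}, keeping a little slack in the failure probability. The slack
will pay for the sampling error, so that no additional groups are needed.

\begin{theorem}
\label{thm:isolate}
There is $d_0=d_0(s)\ge es$ such that, for $d\ge d_0$, the probability that some
relevant feature is isolated by no group is at most $\delta-\delta/(10s)$.
\end{theorem}

The proof is in Appendix~\ref{app:isolate}. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$, $d\ge d_0$ and $K=144\,kB^2/\gamma^2$. If
\begin{equation}
\label{eq:new}
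n\ge 2K\log\frac{120\,s^2dK}{\delta},
\end{equation}
then with probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] $S^*\subset C$, and
\item[(b)] $L_n(\{i\})<L_n(\{j\})$ for all $i\in S^*$ and $j\notin S^*$.
\end{enumerate}
In particular, GT-GBM returns a best split feature among all $d$ features.
\end{theorem}

\begin{proof}[{\bfseries Proof Sketch}]
Suppose $G$ isolates $i$. Dividing $t\mapsto\Cov(Y,\ind\{Z_G\ge t\})$ by
$\Cov(X_i,f_i(X_i))$ gives the density of a sum of at most $k$ independent
variables in $[0,1]$. By Chebyshev's inequality this density is at least
$1/(3\sqrt k)$ somewhere (Lemma~\ref{lem:population}). Splitting there reduces
the squared error by an amount at least of order $n/k$. If $G$ has no relevant
feature, no split reduces it by more than order $\log n$. One cutoff therefore
separates the two cases (Lemma~\ref{lem:empirical}), and a union bound finishes
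the argument. Appendix~\ref{app:main} gives the full proof.
\end{proof}

Since \eqref{eq:new} is nearly linear in $d$, the original theorem follows.

\begin{corollary}[Theorem 4.2 of \citealp{han}]
\label{cor:old}
There is $C_0$, depending only on $s$ and $B/\gamma$, such that the conclusions
of Theorem~\ref{thm:main} hold whenever $\delta\in(0,1)$, $d\ge d_0$ and
$n\ge C_0(d/s)^2\max\{1,\Lambda\}$.
\end{corollary}

We note three points of comparison with the original statement.

\emph{The conclusion.} Event (a) is what Han et al.\ prove under the name of
finding the best split feature. Part (b) adds agreement with exhaustive search.
This agreement persists in their penalized algorithm, which also scans a set
$\Omega$ of previously used features and charges a fixed penalty for any other
feature. By (b), an irrelevant feature outside $\Omega$ loses to every relevant
one, so by (a) the penalized optimum lies in $\Omega\cup C$.

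\emph{The constants.} They depend on the same fixed model quantities as in the
original proof. The constant $v_0$ in its Lemma B.1 is the covariance used to
define $\gamma$, and its Lemma B.2 uses a bound on $Y$. Our constants do not
depend on $d$, on $\delta$, or on the laws of the irrelevant features.

\emph{The maximum with $1$.} It has no effect when $\delta\le1/e$, nor for any
fixed $\delta$ once $d$ is large. Some such convention is necessary in
\eqref{eq:old}. For $s=1$, $d\ge9$ and $\delta=1-1/(4\log d)$ we have
$\Lambda<0$, so \eqref{eq:old} would permit $n=1$. All losses then vanish, and
for some position of the relevant feature, (a) has probability at most
$1/d<1-\delta$.

\section{Conclusions}
\label{sec:conclusions}

We proved the correctness of GT-GBM from one density identity and two classical
inequalities. The proof dispenses with the bounded densities and the condition
$\operatorname{Var}(X_1+\dots+X_d)\to\infty$ used in the original analysis. For
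a fixed model and groups of size $d/s$, it shows that
$O\big((d/s)\log(d/(s\delta))\big)$ samples are enough.

\appendix
\section*{Appendix}

\section{Theoretical analysis of GT-GBM}
\label{app:analysis}

\subsection{Notations and Setup}

Shifting all labels by a constant leaves $L_n$ unchanged, so we take $\mu=0$.
Thus $\E Y=0$ and $|Y|\le B$. Expanding the squares gives
\begin{equation}
\label{eq:score}
nL_n(G)=\sum_{\ell=1}^nY_\ell^2-Q(G),
\qquad
Q(G)=\max_t\bigg(\frac{\big(\sum_{\ell\in A_t}Y_\ell\big)^2}{|A_t|}
+\frac{\big(\sum_{\ell\in A_t^c}Y_\ell\big)^2}{|A_t^c|}\bigg),
\end{equation}
with $0/0=0$. A smaller loss therefore means a larger \emph{score} $Q$.

We use the inequality of \citet{hoeffding} in the following form. If $T$ is a
sum of $m$ independent variables with values in $[-B,B]$, then for $x>0$,
\begin{equation}
\label{eq:hoeffding}
\Prob\big(|T-\E T|\ge\sqrt{mx}\,\big)\le2e^{-x/(2B^2)}.
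\end{equation}

\subsection{Proof of Theorem \ref{thm:isolate}}
\label{app:isolate}

\begin{proof}
For $s=1$ isolation is certain, so let $s\ge2$ and put $a=1/(es)$. Under
independent inclusion, a group isolates a given relevant feature with
probability $\frac1s(1-\frac1s)^{s-1}>a$. For groups of fixed size
$m\in\{\lfloor d/s\rfloor,\lceil d/s\rceil\}$, the probability is
$\frac md\prod_{j=1}^{s-1}(1-\frac{m-1}{d-j})$. This tends to the same value as
$d\to\infty$, so it exceeds $a$ for $d\ge d_0(s)$. Since
$1-a\le e^{-a(1+a/2)}$ and $pa\ge\log(s/\delta)$, the failure probability is at
most
\[
s(1-a)^p\le s(\delta/s)^{1+a/2}\le\delta\,2^{-1/(2es)}
\le\delta\,(0.9)^{1/s}\le\delta\Big(1-\frac1{10s}\Big).\qedhere
\]
\end{proof}

\subsection{Theoretical split criterion in GT-GBM}

\begin{lemma}
\label{lem:population}
If $|G|\le k$ and $G\cap S^*=\{i\}$, there is a threshold $t$ with
$\big|\E[Y\ind\{Z_G\ge t\}]\big|\ge\gamma/(3\sqrt k)$.
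\end{lemma}

\begin{proof}
Replacing $Y$ by $-Y$ if necessary, assume that $f_i$ is nondecreasing. Let
\[
g(u)=\E[f_i(X_i)\ind\{X_i\ge u\}]=-\E[f_i(X_i)\ind\{X_i<u\}].
\]
This function vanishes outside $[0,1]$. On $[0,1]$ it is nonnegative: use the
first expression if $f_i(u)\ge0$ and the second otherwise. By Fubini's theorem
its integral is $\gamma_i:=\E[X_if_i(X_i)]\ge\gamma$. Hence $g/\gamma_i$ is the
density of a random variable $U\in[0,1]$, which we take to be independent of the
features.

Write $Z_G=X_i+W$. The variable $Y-f_i(X_i)$ has mean zero and is independent of
$Z_G$, and $W$ is independent of $X_i$. Therefore
\[
M(t):=\E[Y\ind\{Z_G\ge t\}]=\E[f_i(X_i)\ind\{X_i\ge t-W\}]=\E\,g(t-W).
\]
In other words, $M/\gamma_i$ is a density of $U+W$. This is a sum of at most $k$
independent variables in $[0,1]$, so its variance is at most $k/4$. By
Chebyshev's inequality, it lies within $\sqrt k$ of its mean with probability at
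least $3/4$. The average of $M$ over that interval, which has length $2\sqrt k$,
is thus at least $3\gamma_i/(8\sqrt k)>\gamma/(3\sqrt k)$.
\end{proof}

\subsection{Empirical split criterion in GT-GBM}

Define the cutoff $\tau=n\gamma^2/(36k)=4B^2n/K$.

\begin{lemma}
\label{lem:empirical}
Fix $G\subset[d]$ with $|G|\le k$.
\begin{enumerate}
\item[(i)] If $G$ contains exactly one relevant feature, then
$\Prob(Q(G)\le\tau)\le2e^{-2n/K}$.
\item[(ii)] If $G$ contains no relevant feature, then
$\Prob(Q(G)\ge\tau)\le4ne^{-n/K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $t$ from Lemma~\ref{lem:population} and let
$T=\sum_{\ell=1}^nY_\ell\ind\{Z_{\ell G}\ge t\}$. Then
$|\E T|\ge2\sqrt{n\tau}$, and $Q(G)\ge T^2/n$ by \eqref{eq:score}. So
$Q(G)\le\tau$ forces $|T-\E T|\ge\sqrt{n\tau}$. Apply \eqref{eq:hoeffding} with
$x=\tau$.

(ii) Condition on $Z_{1G},\dots,Z_{nG}$. Since $Z_G$ is independent of $Y$, the
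labels remain i.i.d.\ with mean zero. The nonempty children $A_t$ and $A_t^c$ now
form a fixed family of at most $2n$ sets. If $Q(G)\ge\tau$, then some set $A$ in
this family has $|\sum_{\ell\in A}Y_\ell|\ge\sqrt{|A|\tau/2}$. Apply
\eqref{eq:hoeffding} with $x=\tau/2$ to each set and add the bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:old}}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on the groups and the halving rule, and suppose that every relevant
feature is isolated. For each $i\in S^*$, choose a group that isolates it and
halve it down to $\{i\}$, always keeping the half that contains $i$. Let
$\mathcal F$ consist of both halves at every step of these $s$ chains, together
with all $d$ singletons. This family does not depend on the data. It has at most
$3sd$ members, each of size at most $k$ and with at most one relevant feature.

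By Lemma~\ref{lem:empirical}, every member with a relevant feature scores above
$\tau$ and every other member scores below $\tau$, except with probability at
most
\[
12sd\,ne^{-n/K}\le12sdK\,e^{-n/(2K)}\le\frac{\delta}{10s}.
\]
Here we used $2x\le e^x$ at $x=n/(2K)$, and then \eqref{eq:new}.

When the scores are separated in this way, the binary search follows each of the
$s$ chains to its end, which gives (a). The scores of the singletons give (b).
Adding the probability in Theorem~\ref{thm:isolate} bounds the total failure
probability by $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:old}]
Take $k=d$ and write $r=d/s\ge e$. For a constant $c$ depending only on $s$ and
$B/\gamma$, the right side of \eqref{eq:new} is at most
\[
c\,r\big(\log r+\log(1/\delta)\big)
\le2c\,r^2\max\{1,\log(1/\delta)\}
\le2c\,r^2\max\{1,\Lambda\}.
\]
The last step holds because $\log r\ge1$, so that $\Lambda\ge\log(1/\delta)$
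whenever $\log(1/\delta)\ge1$. Take $C_0=2c$.
\end{proof}

\end{document}
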